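\documentclass[reqno]{amsart}
\usepackage{a4,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Secular coefficients of Ewens permutation matrices]{A central limit theorem with two critical points for the secular coefficients of Ewens permutation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

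\begin{abstract}
We study the coefficient of $x^k$ in the characteristic polynomial of an $n\times n$ permutation matrix under the Ewens measure with parameter $\theta$. We treat all regimes with $k\to\infty$ and $k\le n/2$, including the middle coefficient. With the normalization that corresponds to square root cancellation, the limit in each regime is a non-degenerate mixture of normal laws if $1/\log 2<\theta<1/(1-\log 2)$, and it is $0$ for all other $\theta$. The random variance is given by a multiplicative chaos and an independent random Bernoulli convolution.

Away from finitely many values of $\lim k/n$, we prove the corresponding theorem for the multiplicative class function of a real polynomial $f$, under a condition at roots of unity which always holds if $f(1)=0$. The two critical points are the reciprocals of the two entropies in Hirschman's uncertainty principle.
\end{abstract}

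\maketitle
\tableofcontents

\section{Introduction}

A random characteristic polynomial can be studied through its values or through its coefficients. The latter are called secular coefficients and are, up to sign, the traces of the exterior powers of the matrix. Diaconis and Gamburd \cite{DG} computed their moments for Haar unitary matrices. Their distribution for a growing index is governed by multiplicative chaos, as the following result shows.

\begin{theorem}[Najnudel, Paquette, Simm and Vu \cite{NPS,NPSV}]\label{thm_NPSV}
Let $c_k$ be the $k$-th secular coefficient of the circular $\beta$-ensemble of size $n$, with $\beta>2$. If $k\to\infty$ and $k=o(n)$, then
\[
\binom{k+2/\beta-1}{k}^{-1/2}c_k\dto\sqrt{\mathcal M}\,\cN_{\mathbb C},
\]
where $\mathcal M$ is the mass of a Gaussian multiplicative chaos and $\cN_{\mathbb C}$ is an independent standard complex normal variable.
\end{theorem}

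A limit law of this form also holds for sums of Steinhaus random multiplicative functions \cite{GW}.

We consider here the polynomial
\[
Z_n(x)=\det(I-x\sigma)=\sum_{k=0}^n\xi_k^{(n)}x^k
\]
of a random permutation matrix $\sigma\in S_n$. Much is known about its values. Hambly, Keevash, O'Connell and Stark \cite{HKOS} proved a central limit theorem for $\log Z_n(x)$. Zeindler \cite{Z} extended it to the Ewens measure and to the multiplicative class functions of \cite{DZ}. Cook and Zeitouni \cite{CZ} found the leading order of the maximum on the unit circle.

Less is known about the coefficients. For fixed $k$ they converge to polynomials in Poisson variables; these limits are the coefficients of the Poisson analogue of the holomorphic chaos studied by Coste, Lambert and Zhu \cite{CLZ} and by Fran\c cois \cite{F}. For general $k$ one has
\begin{equation}\label{eq_signed}
\xi_k^{(n)}=\sum_{\sigma(E)=E,\ |E|=k}(-1)^{\#\{\text{cycles of $\sigma$ in }E\}},
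\end{equation}
which is the analogue of a sum of the M\"obius function over the divisors of a given size. Granville, Koukoulopoulos and Maynard \cite{GKM} studied its even moments under the uniform measure. The probability that the sum is not empty is studied in \cite{EFG,Bu}. We know of no earlier non-degenerate limit law for $\xi_k^{(n)}$ with $k\to\infty$.

A permutation with $K_n$ cycles has $2^{K_n}$ invariant sets. Square root cancellation in \eqref{eq_signed} would thus give $\xi_k^{(n)}$ the size $(2^{K_n}/n)^{1/2}$ when $k$ is of order $n$. We determine when this prediction is correct, and we find the limit law.

In the next theorem $\mu$ is a multiplicative chaos with total mass $M$, and $\rho$ and $\rho_*$ are densities of random Bernoulli convolutions. They are defined in Section~\ref{sec_objects}, where one takes $f(x)=(1-x)/\sqrt2$. Further, $\kappa$ is a fair random sign and $\cN$ is standard normal. The chaos, the densities, $\kappa$ and $\cN$ are independent.

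\begin{theorem}\label{thm_Z}
Let $S_n$ carry the Ewens measure with parameter $\theta$, and let $k=k(n)\le n/2$ tend to infinity. Suppose that
\begin{equation}\label{eq_window_Z}
\frac1{\log 2}<\theta<\frac1{1-\log 2}.
\end{equation}
\begin{enumerate}
\item If $k/n\to u\in(0,1/2]$ and $n-2k\to\infty$, then
\[
\sqrt n\,2^{-K_n/2}\,\xi_k^{(n)}\dto\sqrt{M\rho(u)}\,\cN .
\]
\item If $n-2k=d$ is fixed, then
\[
\sqrt n\,2^{-K_n/2}\,\xi_k^{(n)}\dto
\Bigl(\rho(1/2)\int(1+\kappa\cos 2\pi dt)\,\mu(\mathrm dt)\Bigr)^{1/2}\cN .
\]
\item If $k=o(n)$ and $K_{n,k}$ is the number of cycles of length at most $k$, then
\[
\sqrt k\,2^{-K_{n,k}/2}\,\xi_k^{(n)}\dto\sqrt{M\rho_*(1)}\,\cN .
\]
\end{enumerate}
None of these limits is almost surely zero. If \eqref{eq_window_Z} fails, the left hand side tends to $0$ in probability in all three cases.
\end{theorem}

The main result of this paper is Theorem~\ref{thm_main}. It treats multiplicative class functions, gives joint limits, and explains the two constants in \eqref{eq_window_Z}. The situation differs from Theorem~\ref{thm_NPSV} in three ways.
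\begin{itemize}
\item There are two critical points. At the upper one the chaos vanishes. At the lower one the Bernoulli convolution becomes singular.
\item The variance has two independent random factors. One comes from the shortest cycles and the other from the longest.
\item The normal law has another source. The proof of Theorem~\ref{thm_NPSV} uses a martingale with many small increments. A permutation has only about $\theta\log 2$ cycles in each dyadic range, and adding one cycle changes a coefficient by as much as its own size.
\end{itemize}

We use instead that the long cycles make the coefficient a sum, over a combinatorial cube, of coefficients produced by the short cycles. Theorem~\ref{thm_aux} is a central limit theorem for such sums. One might expect it to need uniformity in all Gowers norms. Small Fourier coefficients turn out to be enough, because a system of $j$ linear forms of rank greater than $j/2$ always has complexity at most one at one of its forms (Lemma~\ref{lem_rank}).

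The paper is organized as follows. Section~\ref{sec_def} contains the definitions and the main theorem, and Section~\ref{sec_prelim} collects some tools. The auxiliary central limit theorem is proved in Section~\ref{sec_aux}, the main theorem in Section~\ref{sec_proof}, and Theorem~\ref{thm_Z} in Section~\ref{sec_Z}.

\section{Definitions and main theorem}\label{sec_def}

We write $e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from $t$ to $\Z$. For $F:\Z\to\R$ we put $\widehat F(t)=\sum_yF(y)e(yt)$. If $P$ is a Laurent polynomial, then $[x^y]P$ is a coefficient of $P$ and $\|P\|_\beta$ is the $\ell^\beta$ norm of its coefficient sequence.

\subsection{Multiplicative class functions}

The Ewens measure with parameter $\theta>0$ gives $\sigma\in S_n$ a probability proportional to $\theta^{K_n}$. Let $C_m$ be the number of cycles of length $m$. For $\sum mc_m=n$, the probability that $C_m=c_m$ for all $m$ is proportional to $\prod_m(\theta/m)^{c_m}/c_m!$. The multiplicative class function of a polynomial $f$ is
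\[
W^n(f)(x)=\prod_{m=1}^nf(x^m)^{C_m}=\sum_kc_k^{(n)}x^k .
\]
In particular $Z_n=W^n(1-x)$.

\begin{definition}
A real polynomial $f=\sum_{a=0}^Df_ax^a$ with $D\ge1$ is \emph{normalized} if $f_0f_D\neq0$, the set $\cA=\{a:f_a\ne0\}$ has greatest common divisor $1$, and $\sum f_a^2=1$. We then put $p_a=f_a^2$, $q(t)=|f(e(t))|^2$ and
\[
H(f)=-\sum_{a\in\cA}p_a\log p_a,\qquad I(f)=\int_0^1q\log q\,\mathrm dt .
\]
We also let $R(f)\in[-\infty,\infty)$ be the maximum of $\frac1d\sum_{m=1}^d\log|f(x^m)|^2$ over all roots of unity $x$ of order $d\le D$.
\end{definition}

Replacing $f(x)$ by $\lambda x^jf(x^d)$ replaces $W^n(f)(x)$ by $\lambda^{K_n}x^{jn}W^n(f)(x^d)$. So every real polynomial with at least two terms reduces to a normalized one. The averages in $R(f)$ are twice the real parts of the means $m(f)(x)$ of \cite{Z}. \emph{We assume throughout that $f$ is normalized and that}
\begin{equation}\label{eq_R}
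\theta R(f)<1 .
\end{equation}
This prevents a neighbourhood of a root of unity from dominating the $L^2$ norm of $W^n(f)$. If $f(1)=0$, then $R(f)=-\infty$ and \eqref{eq_R} holds for all $\theta$.

\subsection{The limit objects}\label{sec_objects}

Let $Y_1,Y_2,\dots$ be independent Poisson variables with $\E Y_m=\theta/m$, and put
\[
P_N(x)=\prod_{m\le N}f(x^m)^{Y_m},\qquad Q_N(t)=|P_N(e(t))|^2,\qquad T_N=\sum_{m\le N}mY_m .
\]
We show in Lemma~\ref{lem_chaos} that $Q_N(t)\,\mathrm dt$ converges almost surely to a finite measure $\mu$ on $\R/\Z$. We write $M$ for its total mass.

A \emph{random letter} is a random element of $\cA$ with law $(p_a)$. The \emph{Bernoulli convolution} of a summable sequence $(v_j)$ is the law of $\sum_j\mathsf a_jv_j$, where the $\mathsf a_j$ are independent random letters and $(v_j)$ is held fixed. The \emph{density} of a measure at $u$ is the limit, as $\eta\to0$, of the mass of $[u-\eta,u+\eta]$ divided by $2\eta$, provided that this limit exists and is finite.

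Let $\nu$ be the Bernoulli convolution of a Poisson--Dirichlet sequence with parameter $\theta$. Let $\nu_*$ be the Bernoulli convolution of a Poisson process $\Pi$ on $(0,1]$ with intensity $\theta\,\mathrm dv/v$. Both are random measures, which we take independent of $\mu$. Their densities are denoted by $\rho$ and $\rho_*$.

\subsection{The main theorem}

Given $\mu$ and $\nu$, let $\mathcal G_1,\mathcal G_2,\dots$ be independent centred stationary real Gaussian sequences with spectral measure $\mu$. Thus $\mathcal G_i(h)$ and $\mathcal G_i(h')$ have conditional covariance $\int e((h-h')t)\,\mu(\mathrm dt)$.

\begin{theorem}\label{thm_main}
Let $f$ be a normalized real polynomial, let $S_n$ carry the Ewens measure with parameter $\theta$, and assume \eqref{eq_R}.
\begin{enumerate}
\item Suppose that
\begin{equation}\label{eq_window}
\theta I(f)<1<\theta H(f).
\end{equation}
Then almost surely $M>0$ and $\nu$ is absolutely continuous. For each $u\in(0,D)\setminus\Z$, the density $\rho(u)$ exists almost surely and is positive with positive probability.

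Let $u_1,\dots,u_s\in(0,D)\setminus\Z$ be distinct, with $u_i+u_j\ne D$ for all $i,j$ (also for $i=j$), and let $k_i/n\to u_i$. Then, in the sense of finite dimensional distributions,
\[
\bigl(\sqrt n\,c^{(n)}_{k_i+h}\bigr)_{i\le s,\,h\in\Z}\dto
\bigl(\sqrt{\rho(u_i)}\,\mathcal G_i(h)\bigr)_{i\le s,\,h\in\Z}.
\]
\item If \eqref{eq_window} fails and $k/n\to u\in(0,D)\setminus\Z$, then $\sqrt n\,c_k^{(n)}\to0$ in probability.
\end{enumerate}
\end{theorem}

Hirschman's uncertainty principle \cite{Hi} says that $I(f)\le H(f)$, and equality holds only for monomials \cite{OP}. So the interval of $\theta$ given by \eqref{eq_window} is never empty.

The uniform measure $\theta=1$ lies in this interval for many $f$. For the normalized multiple of $(1-x)^j$, which gives $Z_n^j$, one has
\[
p_a=\binom ja^2\Big/\binom{2j}j,\qquad I(f)=2j\sum_{j<m\le2j}\frac1m-\log\binom{2j}j .
\]
One finds that \eqref{eq_window} holds at $\theta=1$ exactly for $j=3,4,5$.

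The theorem does not identify the smaller order of the coefficients when $\theta I(f)\ge1$. Under \eqref{eq_window}, it also describes the histogram of the coefficients of a single permutation.

\begin{corollary}
Assume \eqref{eq_R} and \eqref{eq_window}. For every bounded continuous $\Phi:\R^2\to\R$,
\[
\frac1n\sum_{k=0}^{Dn}\Phi\Bigl(\frac kn,\sqrt n\,c_k^{(n)}\Bigr)\dto
\int_0^D\!\!\int_\R\Phi\bigl(u,x\sqrt{M\rho(u)}\bigr)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,\mathrm dx\,\mathrm du .
\]
\end{corollary}

\begin{proof}
Both sides are bounded, so it is enough to compare moments. Write the $s$-th moment of the left side as an integral over $(u_1,\dots,u_s)$, with $k_i=\lfloor u_in\rfloor$. Theorem~\ref{thm_main} applies at almost every point, and we conclude by dominated convergence.
\end{proof}

\section{Preliminaries}\label{sec_prelim}

\subsection{The Poisson model}\label{sec_poisson}

We regard $(Y_m)$ as a collection of \emph{parts}, with $Y_m$ parts of size $m$. The next lemma is a form of the size-bias identity used throughout \cite{ABT}.

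\begin{lemma}\label{lem_closing}
Condition on $T_n<n$, keep the parts of size at most $n$, and add one part of size $n-T_n$. The result has the law of the cycle type of an Ewens permutation.
\end{lemma}

\begin{proof}
A partition with multiplicities $(c_m)$ arises by removing a part of some size $m$ and adding it back. The removal multiplies the weight $\prod_j(\theta/j)^{c_j}/c_j!$ by $mc_m/\theta$. These factors add up to $n/\theta$, which does not depend on the partition.
\end{proof}

For $\eps\in(0,1]$ let $T^\eps$ be the sum of the points of $\Pi$ in $(0,\eps]$, and put $T=T^1$. The law of $T$ has no atoms, and $\Pb(T<1)>0$. Let $N=\lfloor\eps n\rfloor$. The parts of size at most $N$, divided by $n$ and listed in decreasing order, converge in law in $\ell^1$ to the points of $\Pi\cap(0,\eps]$. This follows from the convergence of the intensities and from $\E T_{\lfloor\delta n\rfloor}\le\theta\delta n$.

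Put $\kappa_N=(-1)^{Y_1+\dots+Y_N}$. The above convergence holds jointly with $\kappa_N\dto\kappa$ and with any fixed measurable function of $(Y_m)_{m\ge1}$, and the three limits are independent. Indeed, the function can be approximated in probability by functions of $Y_1,\dots,Y_{m_0}$. The parts in $(m_0,\sqrt n]$ then make the sign asymptotically fair, and do not affect the rescaled sequence.

The normalized Ewens cycle lengths converge to the Poisson--Dirichlet law \cite{ABT}. By Lemma~\ref{lem_closing}, this is therefore the law of $\Pi\cup\{1-T\}$ given $T<1$. Under this conditioning we may take
\begin{equation}\label{eq_nu}
\nu=\sum_{b\in\cA}p_b\,\nu_*\bigl(\,\cdot-b(1-T)\bigr).
\end{equation}

\subsection{Random Bernoulli convolutions}

Let $\nu^\eps$ be the Bernoulli convolution of $\Pi\cap(0,\eps]$, with density $\rho^\eps$. Let $v=(v_1,\dots,v_r)$ list the points of $\Pi$ in $(\eps,1]$ in random order. For a \emph{word} $a\in\cA^r$ put $f_a=\prod_jf_{a_j}$ and $p_a=f_a^2$, and write $a-b$ for the vector $(a_j-b)_j$.

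For fair coins, Peres, Simon and Solomyak \cite{PSS} showed that $\nu_*$ is absolutely continuous exactly if $\theta>1/\log2$. For general letters we prove singularity now. Absolute continuity will follow from Lemmas~\ref{lem_energy} and~\ref{lem_beta}.

\begin{lemma}\label{lem_bernoulli}
\begin{enumerate}
\item Let $u\ne0$ and $b\in\{0,\dots,D\}$. Then $\rho_*(u+bT)$ exists almost surely. Almost surely on the event $DT^\eps<|u|$,
\begin{equation}\label{eq_rho}
\rho_*(u+bT)=\sum_{a\in\cA^r}p_a\,\rho^\eps\bigl(u+bT^\eps-(a-b)\cdot v\bigr).
\end{equation}
\item If $\theta H(f)\le1$, then $\nu^\eps$ is almost surely singular.
\item If $\nu_*$ is almost surely absolutely continuous, then $\rho_*(1)$ is positive with positive probability, and so is $\rho(u)$ for each $u\in(0,D)\setminus\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\nu_*=\sum_ap_a\nu^\eps(\cdot-a\cdot v)$. If $a-b\neq0$, the argument of $\rho^\eps$ in \eqref{eq_rho} has an absolutely continuous law given $r$ and $\Pi\cap(0,\eps]$. So the density exists there by Lebesgue's differentiation theorem. If $a-b=0$ and $DT^\eps<|u|$, the argument lies outside $[0,DT^\eps]$, where the density is $0$. Finally, $T^\eps\to0$ almost surely.

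(2) Let $v_1>v_2>\dots$ now be the points in $(0,\eps]$. Put $\tau_j=\sum_{i>j}v_i/v_j$, whose law does not depend on $j$. The closed interval of radius $D\tau_jv_j$ about $\sum_i\mathsf a_iv_i$ has $\nu^\eps$-mass at least $p_{\mathsf a_1}\cdots p_{\mathsf a_j}$. The sequence $\log(p_{\mathsf a_1}\cdots p_{\mathsf a_j}/v_j)$ is a random walk whose steps have mean $1/\theta-H(f)\ge0$ and finite positive variance. By the central limit theorem,
\[
\limsup_{j\to\infty}\frac{p_{\mathsf a_1}\cdots p_{\mathsf a_j}}{\tau_jv_j}=\infty
\]
with probability at least $1/2$, hence almost surely by the zero-one law. So the upper density of $\nu^\eps$ is infinite $\nu^\eps$-almost everywhere.

(3) By \eqref{eq_nu} and (1), $\nu$ is absolutely continuous and $\rho(u)$ exists. The stick-breaking construction gives $\rho(u)\ge p_0\rho'(u/w)/w$. Here $\rho'$ is the density of a copy $\nu'$ of $\nu$, and $w$ is independent of $\nu'$ with a positive density on $(0,1)$. The claim follows because $\nu'((u,\infty))>0$. In the same way, removing the largest point $v_1$ of $\Pi$ gives $\rho_*(1)\ge p_D\rho_*'(1/v_1-D)/v_1$ with a copy $\rho_*'$ of $\rho_*$ that is independent of $v_1$. The variable $1/v_1-D$ has a positive density on $(0,\infty)$.
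\end{proof}

\subsection{Linear forms}

We call vectors $z_1,\dots,z_j\in\Z^r$ \emph{separated at the index $i$} if there are $x,x'\in\Z^r$ such that $(z_l\cdot x)(z_l\cdot x')\ne0$ holds for $l=i$ and for no other $l$. In the language of Green and Tao \cite{GT}, the system has complexity at most one at $i$.

\begin{lemma}\label{lem_rank}
If $z_1,\dots,z_j$ have rank greater than $j/2$, they are separated at some index.
\end{lemma}

\begin{proof}
We use Horn's theorem \cite{Ho}: a finite family of vectors splits into two linearly independent families if each subfamily has at most twice as many members as its rank. The argument is close to the one used for the Shannon switching game \cite{Le}.

Let $E=\{(z_l\cdot x)_{l\le j}:x\in\Q^r\}$, and let $\pi_1,\dots,\pi_j$ be the images of the unit vectors in $\Q^j/E$. Then $E$ is the space of linear relations among the $\pi_l$. Write $\operatorname{rk}J$ for the rank of $(\pi_l)_{l\in J}$. The set $J=\{1,\dots,j\}$ satisfies $|J|>2\operatorname{rk}J$. Choose a minimal set $J$ with this property, and $i\in J$.

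By minimality and Horn's theorem, $J\setminus\{i\}$ splits into two sets $J_1,J_2$ that index independent families. As $|J_1|+|J_2|\ge2\operatorname{rk}J$, both families are bases of the span of $(\pi_l)_{l\in J}$. Expanding $\pi_i$ in each basis gives two elements of $E$ whose supports meet exactly in $i$. It remains to clear denominators.
\end{proof}

The next lemma is the simplest case of the generalized von Neumann inequality \cite{GT}.

\begin{lemma}\label{lem_vN}
Let $z_1,\dots,z_j$ be separated at $i$, and let $\psi$ be Riemann integrable on $\R^r$ with compact support. Let the integers $k_l$ and the finitely supported functions $G_l:\Z\to\R$ depend on $n$. If the $G_l$ are uniformly bounded and $\|\widehat G_i\|_\infty=o(n)$, then
\[
n^{-r}\sum_{m\in\Z^r}\psi(m/n)\prod_{l\le j}G_l(k_l-z_l\cdot m)\to0 .
\]
\end{lemma}

\begin{proof}
Replace $m$ by $m+hx+h'x'$ and average over $1\le h,h'\le\tau n$. Undoing this shift in the argument of $\psi$ causes an error whose upper limit tends to $0$ with $\tau$. Now fix $m$. Each factor with $l\ne i$ depends on at most one of $h,h'$. So the sum over $h,h'$ has the form
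\[
\sum_{h,h'}\alpha(h)\alpha'(h')G_i(y-ch-c'h')
\]
with bounded $\alpha,\alpha'$ and non-zero integers $c,c'$. By Fourier inversion and the Cauchy--Schwarz inequality, its modulus is at most $\|\widehat G_i\|_\infty\|\alpha\|_2\|\alpha'\|_2=o(n^2)$. Let $n\to\infty$ and then $\tau\to0$.
\end{proof}

\begin{lemma}\label{lem_three}
There is $\delta_0=\delta_0(D)>0$ with the following property. For all $r$, all $\mathcal B\subset\{-D,\dots,D\}^r$, all non-zero rationals $\alpha_1,\alpha_2,\alpha_3$ and all $c\in\Q^r$, the equation $\alpha_1z_1+\alpha_2z_2+\alpha_3z_3=c$ has at most $|\mathcal B|^{2-\delta_0}$ solutions in $\mathcal B^3$.
\end{lemma}

\begin{proof}
By Shao \cite[Theorem 1.1]{Sh}, the additive energy $\|\widehat\one_{\mathcal B}\|_4^4$ is at most $|\mathcal B|^{t}$, where $t<3$ depends only on $D$. After clearing denominators, Fourier inversion on $(\R/\Z)^r$ and H\"older's inequality bound the number of solutions by $\|\widehat\one_{\mathcal B}\|_4^2\|\widehat\one_{\mathcal B}\|_2\le|\mathcal B|^{(t+1)/2}$.
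\end{proof}

\section{Auxiliary central limit theorem}\label{sec_aux}

In this section only the long parts are random. The contribution of the short parts is represented by deterministic functions.

\begin{definition}
Pairs $(b_i,u_i)\in\{0,\dots,D\}\times(\R\setminus\{0\})$, $1\le i\le s$, form an \emph{admissible system} if they are distinct and $(b_j,u_j)\ne(D-b_i,-u_i)$ for all $i,j$.
\end{definition}

Fix such a system, and integers $k_i=k_i(n)$ with $k_i/n\to u_i$. Let $N=\lfloor\eps n\rfloor$, and let $\ell=(\ell_1,\dots,\ell_r)$ list the parts in $(N,n]$ in random order. Given $r$, the $\ell_j$ are independent, with $\Pb(\ell_j=m)$ proportional to $1/m$. We have $\ell/n\dto v$.

An \emph{index} is a pair $\omega=(i,a)$ with $i\le s$ and $a\in\cA^r$. We put
\[
z_\omega=a-b_i,\qquad p_\omega=p_a,\qquad w_\omega=f_a\sqrt{n/N}.
\]
For a family $F=(F_1,\dots,F_s)$ of functions on $\Z$ we write
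\[
F(\omega)=F_i(k_i-z_\omega\cdot\ell),\qquad \av F=\frac1N\sum_i\sum_y|F_i(y)| .
\]

\begin{theorem}\label{thm_aux}
Assume $\theta H(f)>1$, and fix $\beta>2$, $L\ge1$ and $\eta>0$. There is $\eps_0>0$ such that the following holds for each fixed $\eps<\eps_0$. Let $F_i:\Z\to\R$ be deterministic functions, depending on $n$, such that
\begin{enumerate}
\item for large $n$, $F_i(y)=0$ if $|y|>LN$, and $N^{-1}\sum_y|F_i(y)|^\beta\le L$;
\item $\|\widehat F_i\|_\infty=o(n)$;
\item there are integrable functions $\varphi_i\ge0$, vanishing outside $[-L\eps,L\eps]$, such that for every modulus $m$ and every residue $y_0$,
\[
\frac1N\sum_{y\equiv y_0\bmod m}F_i(y)^2\,\delta_{y/n}\to\frac1m\,\varphi_i(y)\,\mathrm dy\quad\text{weakly}.
\]
\end{enumerate}
Put
\[
X=\sum_\omega w_\omega F(\omega),\qquad
\Sigma(v)=\sum_{\omega=(i,a)}p_\omega\,\varphi_i(u_i-z_\omega\cdot v).
\]
Then, for every $\Psi$ that is continuous on each cube $[\eps,1]^r$ and satisfies $|\Psi|\le1$,
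\[
\limsup_{n\to\infty}\Bigl|\E\bigl[\Psi(\ell/n)e^{iX}\bigr]-\E\bigl[\Psi(v)e^{-\Sigma(v)/2}\bigr]\Bigr|\le\eta .
\]
\end{theorem}

\begin{proof}
We shall choose three large parameters $B$, $A$ and $J$. Constants $C$ depend only on $f,\theta,\beta,L$ and the admissible system. We write $o_\eps(1)$ for a quantity whose modulus has an upper limit, as $n\to\infty$, that tends to $0$ with $\eps$. This is meant for fixed $B,A,J$ and uniformly in $F$ and $\Psi$.

Take $\eps$ so small that $4(L+3)\eps$ is less than every non-zero number among $|u_i|$ and $|u_i\pm u_j|$. The event $r>2\theta\log(1/\eps)$ has probability $o_\eps(1)$, and we restrict all expectations to its complement. For fixed $\eps$ there are then only finitely many indices. Note that $\av{F^2}\le C$ by condition (1).

Call a word $a$, and the indices $(i,a)$, \emph{typical} if $a$ contains every letter of $\cA$ and
\[
\bigl|\log(1/p_a)-\theta H(f)\log(1/\eps)\bigr|\le\log^{2/3}(1/\eps).
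\]
With $\gamma=\theta H(f)-1>0$, we have uniformly for typical $\omega$
\begin{equation}\label{eq_flat}
w_\omega^2=\eps^{\gamma+o_\eps(1)} .
\end{equation}

\medskip\noindent\underline{Step 1}: a first moment bound.
If the functions of a family $U$ vanish for $|y|>(L+3)N$, then for large $n$
\begin{equation}\label{eq_first}
\E\sum_\omega w_\omega^2|U(\omega)|\le C\av U,\qquad
\E\sum_{\omega\text{ atypical}}w_\omega^2|U(\omega)|\le o_\eps(1)\av U .
\end{equation}
To see this, fix $i$, attach a random letter $\mathsf a_j$ to each long part, and put $S=\sum_j(\mathsf a_j-b_i)\ell_j$. Let $E$ be either the sure event or the event that the word is atypical. Let $E^+$ be the event that $E$ can be reached by adding one part with some letter. For $y\neq0$, the Mecke formula for Poisson processes gives
\begin{align*}
|y|\,\Pb(S=y,E)&\le\E\sum_j|\mathsf a_j-b_i|\,\ell_j\,\one\{S=y,E\}\\
&\le\theta\sum_{b\in\cA}p_b|b-b_i|\sum_{N<m\le n}\Pb\bigl(S+(b-b_i)m=y,\ E^+\bigr)\le\theta D\,\Pb(E^+).
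\end{align*}
In the second case $\Pb(E^+)=o_\eps(1)$. Indeed, every letter occurs with probability $1-o_\eps(1)$, and $\log(1/p_{\mathsf a})$ has mean $\theta H(f)\log(1/\eps)+o(1)$ and variance $O(\log(1/\eps))$. Since $U_i(k_i-y)\ne0$ forces $|y|\ge|u_i|n/2$, we obtain \eqref{eq_first}.

\medskip\noindent\underline{Step 2}: a second moment bound.
Call a family $U$ \emph{balanced} if its functions vanish for $|y|>(L+1)N$, if $\av{U^2}=O(1)$, and if their sums over finite arithmetic progressions with difference at most $2D^2$ are uniformly $o(n)$. Given the first two properties, the third follows from $\|\widehat U_i\|_\infty=o(n)$. This is because then $\|\widehat U_i\|_4=o(n^{3/4})$, while the transform of a progression of length $O(n)$ has $L^{4/3}$ norm $O(n^{1/4})$.

For a balanced family and deterministic numbers $c_\omega$ that are bounded in $n$, we claim that
\begin{equation}\label{eq_second}
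\E\Bigl(\sum_\omega c_\omega U(\omega)\Bigr)^2\le C\,\E\sum_\omega c_\omega^2U(\omega)^2+o(1).
\end{equation}
If $z_\omega=0$, then $U(\omega)=0$. Each non-zero $z_\omega$ is proportional to $z_{\omega'}$ for at most $C$ indices $\omega'$. Such pairs are handled by $2|xy|\le x^2+y^2$.

Now fix $r$, and let $z_\omega,z_{\omega'}$ be linearly independent. Choose two coordinates with a non-zero minor. There is an integer vector $x$, supported on these coordinates, with $z_{\omega'}\cdot x=0$ and $0<|z_\omega\cdot x|\le2D^2$. Split $\Z^r$ into cosets of $\Z x$. On each coset $U(\omega')$ is constant, and the probability function of $\ell$ has total variation $O(n^{-r})$. By partial summation, the weighted sum of $U(\omega)$ over the coset is $o(n^{1-r})$. Each value of $z_{\omega'}\cdot\ell$ occurs on $O(n^{r-2})$ of the relevant cosets, and the functions of $U$ have $\ell^1$ norm $O(n)$. Hence $\E[U(\omega)U(\omega')\mid r]\to0$, which proves \eqref{eq_second}.

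\medskip\noindent\underline{Step 3}: reduction to bounded functions.
We construct a family $G$, vanishing for $|y|>(L+1)N$, with
\begin{equation}\label{eq_G}
|G_i|\le2B,\qquad\|\widehat G_i\|_\infty=o(n),\qquad\av{(F-G)^2}\le CB^{2-\beta}+o(1).
\end{equation}
Truncation alone may create large Fourier coefficients. We remove them by smoothing with a Bohr set, as in \cite{Gr}.

Drop the subscript $i$ and put $F^B=F\one\{|F|\le B\}$. Then $\|F-F^B\|_2^2\le LB^{2-\beta}N$. For $\tau\in(0,1)$, let $\Lambda$ be a maximal $1/N$-separated subset of $\{t:|\widehat{F^B}(t)|\ge\tau N\}$. The large sieve inequality gives $\sum_{t\in\Lambda}|\widehat{F^B}(t)|^2\le CN^2$, so $|\Lambda|\le C\tau^{-2}$. By the pigeonhole principle, the set
\[
\{h\in\Z:|h|\le\tau N,\ \|ht\|\le\tau\text{ for all }t\in\Lambda\}
\]
has at least $c(\tau)N$ elements, with $c(\tau)>0$. Let $\chi$ be the uniform probability on this set, and put $G=F^B-F^B*\chi$.

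Where $|\widehat{F^B}|\ge\tau N$, we have $|1-\widehat\chi|\le4\pi\tau$. Hence $\|\widehat G\|_\infty\le C\tau N$. Moreover
\[
F-G=(F-F^B)-(F-F^B)*\chi+F*\chi,\qquad
\|F*\chi\|_2\le\|\widehat F\|_\infty\|\chi\|_2=o(\sqrt n).
\]
Letting $\tau\to0$ slowly with $n$ gives \eqref{eq_G}.

Put
\[
X'=\sum_{\omega\text{ typical}}w_\omega G(\omega),\qquad
\Sigma'=\sum_{\omega\text{ typical}}w_\omega^2G(\omega)^2 .
\]
The families $F$ and $F-G$ are balanced. So \eqref{eq_first} and \eqref{eq_second} give
\begin{equation}\label{eq_reduce}
\E|X-X'|+\E\Bigl|\Sigma'-\sum_\omega w_\omega^2F(\omega)^2\Bigr|\le CB^{1-\beta/2}+o_\eps(1).
\end{equation}

\medskip\noindent\underline{Step 4}: the moments of $X'$.
Let $\Omega(v)$ be the set of typical $\omega=(i,a)$ with $|u_i-z_\omega\cdot v|\le(L+2)\eps$. For large $n$, only indices in $\Omega(\ell/n)$ contribute to $X'$ and $\Sigma'$.

Distinct indices $(i,a)$ and $(j,a')$ in $\Omega(v)$ have non-proportional vectors. Indeed, the entries of the two vectors have extreme values $-b_i,D-b_i$ and $-b_j,D-b_j$, so the ratio could only be $\pm1$. Ratio $1$ gives $b_j=b_i$, $a'=a$ and, by the choice of $\eps$, $u_j=u_i$. The indices are then equal. Ratio $-1$ gives $(b_j,u_j)=(D-b_i,-u_i)$, which is excluded.

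Let $\mathcal E$ be the event $\sum_{\omega\in\Omega(\ell/n)}p_\omega\le A\eps$. By \eqref{eq_first}, applied to the indicator of $|y|\le(L+3)N$, its complement has probability at most $C/A+o_\eps(1)$. On $\mathcal E$ we have, for large $n$,
\begin{equation}\label{eq_Omega}
\Sigma'\le5AB^2,\qquad|\Omega(\ell/n)|\le\eps^{-\gamma+o_\eps(1)} .
\end{equation}
We claim that for $j\le2J$
\begin{equation}\label{eq_moments}
\E\Bigl[\Psi(\ell/n)\one_{\mathcal E}\bigl((X')^j-\E[\cN^j](\Sigma')^{j/2}\bigr)\Bigr]=o_\eps(1).
\end{equation}

Finitely many hyperplanes divide each cube $[\eps,1]^r$ into cells on which $\Omega=\Omega(v)$ is constant. Consider a cell on which $\mathcal E$ holds, and expand $(X')^j$ as a sum over $(\omega_1,\dots,\omega_j)\in\Omega^j$. By \eqref{eq_flat}, each term has modulus at most $\eps^{\gamma j/2+o_\eps(1)}$. Let $d$ be the rank of $z_{\omega_1},\dots,z_{\omega_j}$. A subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $(2D+1)^d$ of our vectors. Hence there are $O(|\Omega|^d)$ tuples of rank $d$. Here and in the following cases, the implied constants depend only on $j$ and $D$.

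\emph{Case $d<j/2$.} By \eqref{eq_Omega}, these tuples contribute at most $\eps^{\gamma/2+o_\eps(1)}$ at every point of the cell.

\emph{Case $d>j/2$.} The vectors are separated at some index, by Lemma~\ref{lem_rank}. Apply Lemma~\ref{lem_vN} with $\psi(v)=\Psi(v)\prod_lv_l^{-1}$ on the cell and $\psi=0$ elsewhere. It shows that the contribution of each such tuple to the expectation tends to $0$ as $n\to\infty$.

\emph{Case $d=j/2$.} Choose a basis among the $j$ vectors. Suppose first that the expansion of one of the other vectors has at least two non-zero coefficients. By Cramer's rule there are $O(1)$ possibilities for the coefficients. Fix them, and fix all basis vectors except two with non-zero coefficients. Lemma~\ref{lem_three} leaves at most $|\Omega|^{2-\delta_0}$ choices for these two. So there are $O(|\Omega|^{d-\delta_0})$ such tuples, and they contribute at most $\eps^{\gamma\delta_0+o_\eps(1)}$.

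Otherwise every vector is proportional to a basis vector. The tuple then consists of $d$ distinct indices with independent vectors. If one of them occurs only once, the tuple is separated at that position (take $x=x'$), and Lemma~\ref{lem_vN} applies again. If not, each occurs exactly twice. The sum over these last tuples equals
\[
(j-1)!!\sum_{\substack{(\omega_1,\dots,\omega_d)\in\Omega^d\\ \text{of rank }d}}\ \prod_{l\le d}w_{\omega_l}^2G(\omega_l)^2 .
\]
This differs from $(j-1)!!\,(\Sigma')^d$ by at most $\eps^{\gamma+o_\eps(1)}$, since only $O(|\Omega|^{d-1})$ tuples in $\Omega^d$ have smaller rank.

The pointwise bounds are uniform in the cell, and for fixed $\eps$ Lemma~\ref{lem_vN} is used only finitely often. Summing over the cells proves \eqref{eq_moments}.

Now expand $e^{iX'}$ up to degree $2J-1$ in $X'$, and $e^{-\Sigma'/2}$ up to degree $J-1$ in $\Sigma'$. The first remainder is at most $(X')^{2J}/(2J)!$, which we estimate by \eqref{eq_moments} with $\Psi=1$. We obtain
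\begin{equation}\label{eq_cf}
\Bigl|\E\bigl[\Psi(\ell/n)\bigl(e^{iX'}-e^{-\Sigma'/2}\bigr)\bigr]\Bigr|
\le\frac CA+\frac{2(3AB^2)^J}{J!}+o_\eps(1).
\end{equation}

\medskip\noindent\underline{Step 5}: the variance.
Divide $\R$ into intervals of length $\tau n$, and divide the integers in each interval into residue classes modulo $(2D^2)!$. A bar denotes averaging over the resulting sets. By condition (3), we can let $\tau\to0$ so slowly with $n$ that
\begin{equation}\label{eq_L1}
\frac nN\,\overline{F_i^2}(\lfloor ny\rfloor)\to\varphi_i(y)\quad\text{in }L^1(\R,\mathrm dy).
\end{equation}
Put $U=\min(F^2,B^2)$. Then $\av{F^2-U}$ and $\av{\overline{F^2}-\overline U}$ are at most $CB^{2-\beta}$.

The family $U-\overline U$ is balanced, since a progression with difference at most $2D^2$ is a union of averaging sets apart from $O(\tau n)$ terms. By \eqref{eq_second}, \eqref{eq_flat} and \eqref{eq_first},
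\[
\E\Bigl(\sum_{\omega\text{ typical}}w_\omega^2(U-\overline U)(\omega)\Bigr)^2
\le CB^2\eps^{\gamma+o_\eps(1)}+o(1)=o_\eps(1).
\]
The atypical indices are handled by \eqref{eq_first}.

Take continuous functions $\tilde\varphi_i\ge0$ with compact support in $|y|<(L+1)\eps$, and define $\tilde\Sigma$ from them as $\Sigma$ is defined from the $\varphi_i$. The last estimates, together with \eqref{eq_first} and \eqref{eq_L1}, give
\begin{equation}\label{eq_var}
\E\Bigl|\sum_\omega w_\omega^2F(\omega)^2-\tilde\Sigma(\ell/n)\Bigr|
\le CB^{2-\beta}+C\sum_i\|\varphi_i-\tilde\varphi_i\|_{L^1}+o_\eps(1).
\end{equation}
Since $\tilde\Sigma$ is continuous, $\E[\Psi(\ell/n)e^{-\tilde\Sigma(\ell/n)/2}]\to\E[\Psi(v)e^{-\tilde\Sigma(v)/2}]$. As $\tilde\varphi_i\to\varphi_i$ in $L^1$, we have $\tilde\Sigma(v)\to\Sigma(v)$ in probability, because $z\cdot v$ has a bounded density for each $z\ne0$.

By \eqref{eq_reduce}, \eqref{eq_cf} and \eqref{eq_var}, the upper limit in the theorem is therefore at most
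\[
CB^{1-\beta/2}+\frac CA+\frac{2(3AB^2)^J}{J!}+o_\eps(1).
\]
We choose $B$ and $A$, then $J$, and finally $\eps_0$.
\end{proof}

\section{Proof of the main Theorem~\ref{thm_main}}\label{sec_proof}

We first verify the three conditions of Theorem~\ref{thm_aux} for the coefficients of $P_N$.

\subsection{The chaos}

The next lemma uses the change of measure and the truncated second moment that are standard for multiplicative chaos; see \cite{KP,Be}. The separate treatment of arcs around rational points follows the idea of \cite{CZ}.

\begin{lemma}\label{lem_chaos}
\begin{enumerate}
\item Almost surely, $Q_N(t)\,\mathrm dt$ converges weakly to a finite measure $\mu$. In particular $M^*=\sup_N\|P_N\|_2^2$ is finite.
\item If $\theta I(f)<1$, then $\mu$ is almost surely non-zero and has no atoms. Moreover, in probability, $\|Q_N\|_\infty/N\to0$ as $N\to\infty$, and $\int e(dt)Q_N(t)\,\mathrm dt\to0$ as $d,N\to\infty$.
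\item If $\theta I(f)\ge1$, then $\mu=0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cR\subset\R/\Z$ be the set of rationals with denominator at most $D$. Let $\Delta(s,t)$ be the minimum of $\|as+bt\|$ over integers $|a|,|b|\le D$ that are not both zero. Put $Q_{N_0,N}(t)=\prod_{N_0<m\le N}q(mt)^{Y_m}$. Then
\[
\log\E Q_{N_0,N}(t)=\theta\sum_{N_0<m\le N}\frac{q(mt)-1}m ,
\]
and there is a similar formula for two points. The function $q$ is a trigonometric polynomial of degree $D$ with mean $1$. Also $|\sum_{N_0<m\le N}e(mx)/m|\le1/((N_0+1)\|x\|)$ by partial summation. Therefore
\begin{equation}\label{eq_means}
\begin{aligned}
|\log\E Q_{N_0,N}(t)|&\le\frac C{(N_0+1)\operatorname{dist}(t,\cR)},\\
|\log\E[Q_{N_0,N}(s)Q_{N_0,N}(t)]|&\le\frac C{(N_0+1)\Delta(s,t)} .
\end{aligned}
\end{equation}
Below, $J$ is a compact set disjoint from $\cR$, and constants may depend on $J$.

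(1) On $J$, the mean $\E Q_N$ converges uniformly to a positive continuous function. Also $Q_N/\E Q_N$ is a non-negative martingale. Hence $\int\phi Q_N$ converges almost surely for every continuous $\phi$ supported in $J$. It remains to show that the mass near each $\alpha\in\cR$ is small, uniformly in $N$.

By \eqref{eq_R} we can choose $\lambda>0$ with $R(f)<\lambda<1/\theta$. For small $\eta>0$, the positive periodic sequence $q^*(m)=\max_{|t|\le\eta}q(m\alpha+t)$ is such that $\log q^*$ has mean less than $\lambda$. By the strong law of large numbers, $\prod_{m\le N}q^*(m)^{Y_m}\le\Xi N^{\theta\lambda}$ for all $N\ge1$, with a finite random $\Xi$.

For large $j$ put $J_j=\{e^{-j-1}<|t-\alpha|\le e^{-j}\}$ and $N_j=\lfloor\eta e^j\rfloor$. On $J_j$ we have $Q_N\le\Xi e^{\theta\lambda j}$ for all $N\le N_j$. By \eqref{eq_means}, $\E Q_{N_j,N}$ is bounded above and below on $J_j$, uniformly in $j$ and $N\ge N_j$. Doob's maximal inequality and the Borel--Cantelli lemma give $\sup_N\int_{J_j}Q_{N_j,N}\le j^2e^{-j}$ for all large $j$, almost surely. Thus
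\[
\sup_N\int_{J_j}Q_N\le\Xi\,j^2e^{-(1-\theta\lambda)j}
\]
for all large $j$. This bound is summable, which proves (1) and shows that $\mu(\cR)=0$.

(2) Under $\Pb_t$, let the $Y_m$ be independent Poisson variables with means $\theta q(mt)/m$. On $(Y_1,\dots,Y_N)$ this law has density $Q_N(t)/\E Q_N(t)$. For irrational $t$, equidistribution and Kolmogorov's strong law give $\log Q_m(t)/\log m\to\theta I(f)$ almost surely under $\Pb_t$. Here we use that $q\log q$ is continuous and that $q\log^2q$ is bounded.

Fix $\gamma\in(\theta I(f),1)$ and put
\[
\tilde Q_N(t)=Q_N(t)\,\one\{Q_m(t)\le Am^\gamma\text{ for }1\le m\le N\}.
\]
By dominated convergence,
\begin{equation}\label{eq_barrier}
\lim_{A\to\infty}\sup_N\E\int_J(Q_N-\tilde Q_N)=0 .
\end{equation}
For $s,t\in J$ and $m=\min(N,\lceil1/\Delta(s,t)\rceil)$, independence and \eqref{eq_means} give
\begin{equation}\label{eq_twopoint}
\E[\tilde Q_N(s)\tilde Q_N(t)]\le Am^\gamma\,\E Q_m(t)\,\E[Q_{m,N}(s)Q_{m,N}(t)]\le CA\,\Delta(s,t)^{-\gamma}.
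\end{equation}
The right side is integrable in $(s,t)$, since $\gamma<1$.

The mass of $Q_N\one_J$ on any interval of length $\eta$ is at most
\[
\int_J(Q_N-\tilde Q_N)+\Bigl(\iint_{s,t\in J,\ \|s-t\|\le\eta}\tilde Q_N(s)\tilde Q_N(t)\Bigr)^{1/2}.
\]
Combine this with \eqref{eq_barrier}, \eqref{eq_twopoint} and the estimate near $\cR$. We see that the largest mass of $Q_N$ on an interval of length $\eta$ tends to $0$ in probability as $\eta\to0$, uniformly in $N$. So $\mu$ has no atoms. By Bernstein's inequality, $Q_N\ge\|Q_N\|_\infty/2$ on an interval of length $1/(2\pi D(T_N+1))$. Since $T_N/N$ is tight, it also follows that $\|Q_N\|_\infty/N\to0$ in probability.

For $\phi$ as in (1), the variables $\int\phi Q_N$ are uniformly integrable by \eqref{eq_barrier} and \eqref{eq_twopoint}. Hence $\Pb(\mu\ne0)>0$. Conditioning on $Y_1=\dots=Y_m=0$ shows that $Q_{m,N}\,\mathrm dt$ converges to a measure $\mu_m$ without atoms. We have $\mu=Q_m\mu_m$, and $Q_m$ has finitely many zeros. So $\{\mu\ne0\}$ is a tail event up to a null set, and it has probability one.

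Finally, the left side of \eqref{eq_twopoint} converges as $N\to\infty$ whenever $\Delta(s,t)>0$. Indeed, it is the product of two factors. One is $\E[Q_N(s)Q_N(t)]$, which converges by \eqref{eq_means}. The other is the probability of a decreasing sequence of events when the $Y_m$ have means $\theta q(ms)q(mt)/m$. By domination the convergence holds in $L^1(J^2)$. The Riemann--Lebesgue lemma now gives $\E|\int_Je(dt)\tilde Q_N(t)\,\mathrm dt|^2\to0$ as $d,N\to\infty$. We remove the truncation by \eqref{eq_barrier} and the estimate near $\cR$.

(3) Almost every $t$ is of finite type, and then the discrepancy of $(mt)_{m\le N}$ is $O(N^{-c})$ for some $c>0$ \cite{KN}. The function $q\log q$ has bounded variation. As in \cite{Z}, Koksma's inequality and partial summation show that under $\Pb_t$ the variable $\log Q_m(t)$ has mean $\theta I(f)\log m+O(1)$. Its variance is asymptotic to a positive multiple of $\log m$. It satisfies the central limit theorem, because $q|\log q|^3$ is bounded. Also $T_m/m$ is tight under $\Pb_t$. Therefore $\limsup_m Q_m(t)/(DT_m+1)=\infty$ with $\Pb_t$-probability at least $1/2$, and hence $1$ by the zero-one law.

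If $M^*\le A$, the Cauchy--Schwarz inequality gives $Q_m(t)\le A(DT_m+1)$ for all $m$ and $t$. Consequently
\[
\E\Bigl[\one\{M^*\le A\}\int_JQ_N\Bigr]\le C\int_J\Pb_t\bigl(Q_m(t)\le A(DT_m+1)\text{ for all }m\le N\bigr)\,\mathrm dt\to0 .
\]
Since $A$ and $J$ are arbitrary and $\mu(\cR)=0$, we get $\mu=0$.
\end{proof}

\subsection{The coefficients of the short cycles}

A \emph{filter} $g$, with \emph{mass} $M(g)$, is one of the following:
\begin{itemize}
\item a fixed real Laurent polynomial, with $M(g)=\int|g(e(t))|^2\mu(\mathrm dt)$;
\item a sequence $c(1\pm x^{-d_n})$ with $c\in\R$, $d_n\to\infty$ and $d_n=o(n)$, with $M(g)=2c^2M$.
\end{itemize}
The second kind is needed only in Section~\ref{sec_Z}. By Lemma~\ref{lem_chaos}, $\|gP_{\lfloor\delta n\rfloor}\|_2^2\to M(g)$ in probability for each $\delta>0$.

\begin{lemma}\label{lem_energy}
Assume $\theta I(f)<1$, fix $\eps\in(0,1]$, and let $N=\lfloor\eps n\rfloor$. Then
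\[
\sum_{y\equiv y_0\bmod m}\bigl([x^y]gP_N\bigr)^2\,\delta_{y/n}\dto\frac1m\,M(g)\,\nu^\eps .
\]
This holds jointly for all $m$ and $y_0$ and for finitely many filters $g$, and jointly with $(\mu,T_N/n,\kappa_N)\dto(\mu,T^\eps,\kappa)$. In the limit $\mu$, $\Pi$ and $\kappa$ are independent.
\end{lemma}

\begin{proof}
Put $E_N(t)=\sum_y([x^y]gP_N)^2e(ty)$ and $\hat p(t)=\sum_{a\in\cA}p_ae(at)$. Let $t=\alpha+\xi/n$ with fixed $\alpha\in\Q/\Z$ and $\xi\in\R$. We show that
\begin{equation}\label{eq_energy}
E_N(t)-\one\{\alpha=0\}\,M(g)\prod_{j\le N}\hat p(j\xi/n)^{Y_j}\to0\quad\text{in probability}.
\end{equation}
This is enough. By Section~\ref{sec_poisson}, the product converges to the Fourier transform of $\nu^\eps$, jointly with the other variables, and the masses and supports of our measures are tight.

Fix $\delta<\eps$ and put $N'=\lfloor\delta n\rfloor$. Let $F$ be the coefficient sequence of $gP_{N'}$, and let $\ell=(\ell_1,\dots,\ell_r)$ now list the parts in $(N',N]$. Then $[x^y]gP_N=\sum_af_aF(y-a\cdot\ell)$. In $E_N(t)$, a pair of words $a\ne a'$ contributes at most $|\Gamma((a-a')\cdot\ell)|$, where $\Gamma(h)=\sum_yF(y)F(y+h)e(ty)$. By Parseval's identity and Lemma~\ref{lem_chaos},
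\[
\frac1n\sum_h|\Gamma(h)|^2\le\frac1n\|\widehat F\|_\infty^2\|F\|_2^2\to0\quad\text{in probability}.
\]
Given $r$ and $F$, the atoms of $(a-a')\cdot\ell$ are $O(1/n)$. As $r$ is tight, only the diagonal terms remain:
\[
E_N(t)-E_{N'}(t)\prod_{N'<j\le N}\hat p(jt)^{Y_j}\to0\quad\text{in probability}.
\]

Let $\alpha=0$. Then $|E_{N'}(t)-E_{N'}(0)|\le C|\xi|E_{N'}(0)(T_{N'}/n+o(1))$, and $\prod_{j\le N'}\hat p(jt)^{Y_j}=1+O(|\xi|T_{N'}/n)$. Also $E_{N'}(0)\to M(g)$ and $\E T_{N'}\le\theta\delta n$. Letting $\delta\to0$ gives \eqref{eq_energy}.

Let $\alpha\ne0$. Then $|\hat p(\alpha)|<1$, since $0\in\cA$ and $\gcd\cA=1$. So there is $c>0$ such that $|\hat p(jt)|\le1-c$ for all $j\le cn$ that are congruent to $1$ modulo the denominator of $\alpha$. Hence the upper limit of $\E\prod_{N'<j\le N}|\hat p(jt)|^{Y_j}$ tends to $0$ with $\delta$. As $|E_{N'}(t)|\le E_{N'}(0)$, we again obtain \eqref{eq_energy}.
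\end{proof}

\begin{lemma}\label{lem_beta}
If $\theta H(f)>1$, there is $\beta\in(2,3)$ such that the sequence $N^{\beta/2-1}\|P_N\|_\beta^\beta$ is tight.
\end{lemma}

\begin{proof}
Put $\lambda=\sum_a|f_a|^\beta<1$. As $\beta\downarrow2$, we have $\log\lambda\sim-(\beta/2-1)H(f)$. So we can choose $\beta\in(2,3)$ and $\theta'<\theta$ with
\begin{equation}\label{eq_contract}
\lambda^{\theta'}e^{\beta/2-1}<1 .
\end{equation}
Expanding around the term of largest modulus shows that, for real $x_0,\dots,x_D$,
\[
\Bigl|\sum_ax_a\Bigr|^\beta\le\sum_a|x_a|^\beta+C\sum_{a\ne a'}|x_a|^{\beta-1}|x_{a'}| .
\]
Let $F$ be the coefficient sequence of $P_{m-1}$, and put
\[
\Gamma_m=\frac1{\|F\|_{\beta-1}^{\beta-1}\|F\|_1}\sum_{0<|a|\le D}\ \sum_y|F(y)|^{\beta-1}|F(y+am)| .
\]
Since $\beta-1<2$, H\"older's inequality bounds the denominator by $(DT_m+1)^{2-\beta/2}(M^*)^{\beta/2}$. So if $Y_m=1$,
\begin{equation}\label{eq_recursion}
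\|P_m\|_\beta^\beta\le\lambda\|P_{m-1}\|_\beta^\beta+C(DT_m+1)^{2-\beta/2}(M^*)^{\beta/2}\,\Gamma_m .
\end{equation}

The variable $\Gamma_m$ is independent of $Y_m$. The sum of $\Gamma_m$ over any range of $m$ in which $P_{m-1}$ does not change is at most $2D$. For $0\le j\le\log N$ put $N_j=Ne^{-j}$ and $\mathcal I_j=(N_j/e,N_j]$. The expected number of parts in $\mathcal I_j$ is bounded. Hence $\E\sum_{m\in\mathcal I_j}Y_m\Gamma_m\le C/N_j$.

By Markov's and Chernoff's inequalities, the bounds
\[
\sum_{m\in\mathcal I_j}Y_m\Gamma_m\le\frac{A(j+1)^2}{N_j},\quad
DT_{\lfloor N_j\rfloor}+1\le A(j+1)^2N_j,\quad
\sum_{N_j<m\le N}Y_m\ge\theta'j-A
\]
hold for all $j$ with a probability that tends to $1$ as $A\to\infty$, uniformly in $N$. Almost surely there is $m_0$ with $Y_m\le1$ for all $m>m_0$. For $N\ge m_0$ we iterate \eqref{eq_recursion} from $m_0$ to $N$. On the above event this gives
\[
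N^{\beta/2-1}\|P_N\|_\beta^\beta\le N^{\beta/2-1}\lambda^{\sum_{m_0<m\le N}Y_m}\|P_{m_0}\|_\beta^\beta
+C_A(M^*)^{\beta/2}\sum_{j\ge0}(j+1)^4\bigl(\lambda^{\theta'}e^{\beta/2-1}\bigr)^j .
\]
By \eqref{eq_contract}, the series converges and the first term tends to $0$ almost surely.
\end{proof}

Under \eqref{eq_window}, Lemma~\ref{lem_energy} with $g=1$ and Lemma~\ref{lem_beta} show that $M\nu^\eps$ has a density in $L^{\beta/2}$. Since $M>0$, the measures $\nu^\eps$, $\nu_*$ and $\nu$ are almost surely absolutely continuous.

\subsection{Conclusion of the proof}

We first treat the Poisson model.

\begin{proposition}\label{prop_poisson}
Let $(b_i,u_i)_{i\le s}$ be admissible, let $k_i/n\to u_i$, and let $g_1,\dots,g_s$ be filters. Put
\[
X_n=\sqrt n\sum_i[x^{k_i+b_iT_n}]\,g_iP_n .
\]
If \eqref{eq_window} holds, then
\[
(X_n,T_n/n,\kappa_n)\dto(\sqrt V\,\cN,T,\kappa),\qquad V=\sum_iM(g_i)\,\rho_*(u_i+b_iT),
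\]
where $\mu,\Pi,\kappa,\cN$ are independent. Otherwise $X_n\to0$ in probability.
\end{proposition}

\begin{proof}
Let $N=\lfloor\eps n\rfloor$ and $F_i(y)=\sqrt N\,[x^{y+b_iT_N}]g_iP_N$. These functions are independent of the long parts. Multiplying out the factors of the long parts gives, in the notation of Section~\ref{sec_aux},
\begin{equation}\label{eq_cube}
X_n=\sum_\omega w_\omega F(\omega).
\end{equation}

\underline{Case 1}: \eqref{eq_window} holds.
Fix $\eta>0$ and take $\beta$ from Lemma~\ref{lem_beta}. Let $L_n$ be the least $L\ge1$ for which the two bounds in condition (1) of Theorem~\ref{thm_aux} hold at $n$. Filters have bounded $\ell^1$ norm and degree $o(n)$. So Lemma~\ref{lem_beta} and the tightness of $T_N/N$ give an $L$, \emph{independent of $\eps$}, with $\limsup_n\Pb(L_n>L/2)\le\eta$. Fix $\eps<\eps_0$ so small that also $\Pb(DT^\eps\ge\min_i|u_i|)\le\eta$.

Every subsequence has a further subsequence along which $L_n$, the numbers $\|\widehat F_i\|_\infty/n$ and the variables of Lemma~\ref{lem_energy} converge jointly in law. By Skorokhod's theorem, we may realize the short parts so that they converge almost surely. With probability at least $1-\eta$, condition (1) then holds for all large $n$. Condition (2) holds by Lemma~\ref{lem_chaos}. Condition (3) holds with
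\[
\varphi_i(y)=M(g_i)\,\rho^\eps(y+b_iT^\eps),
\]
since the shift by $b_iT_N$ only permutes the residue classes. By \eqref{eq_rho}, $\Sigma(v)=V$ outside an event of probability at most $\eta$.

Let $\Phi$ be a uniformly continuous function on $\R\times\{\pm1\}$ with $|\Phi|\le1$. We apply Theorem~\ref{thm_aux} conditionally on the short parts, with $\Psi(v)=\Phi(T^\eps+\sum_jv_j,(-1)^r\lim\kappa_N)$. Along the subsequence this gives
\[
\limsup\Bigl|\E\bigl[\Phi(T_n/n,\kappa_n)e^{iX_n}\bigr]-\E\bigl[\Phi(T,\kappa)e^{-V/2}\bigr]\Bigr|\le5\eta .
\]
Here $\eta$ and the first subsequence are arbitrary. We may also multiply all filters by a common real number. This proves the convergence.

\underline{Case 2}: \eqref{eq_window} fails.
For fixed $\eps$ we claim that $\|P_N\|_1/\sqrt n\to0$ in probability. If $\theta I(f)\ge1$, this follows from $\|P_N\|_2\to0$ and the Cauchy--Schwarz inequality.

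Otherwise $\theta H(f)\le1$ and Lemma~\ref{lem_energy} applies. We may again assume almost sure convergence in that lemma. By Lemma~\ref{lem_bernoulli}, a finite union of open intervals of arbitrarily small total length carries all but an arbitrarily small part of $M\nu^\eps$. We apply the Cauchy--Schwarz inequality separately to the coefficients with $y/n$ inside and outside this set. The claim follows.

Hence $\av F\to0$ in probability. Given $r$, the atoms of $z_\omega\cdot\ell$ are $O(1/n)$ if $z_\omega\ne0$. So each such term of \eqref{eq_cube} tends to $0$ in probability, and the number of terms is tight. For large $n$, the terms with $z_\omega=0$ vanish unless $DT_N\ge n\min_i|u_i|/2$. This event has probability $O(\eps)$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The statements about $M$ and $\nu$ were proved above. Those about $\rho(u)$ follow from Lemma~\ref{lem_bernoulli} and \eqref{eq_nu}.

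By Lemma~\ref{lem_closing}, $W^n(f)$ has the law of $f(x^{n-T_n})P_n(x)$ given $T_n<n$. Take finitely many real numbers $\lambda_{i,h}$, and put $g_i=\sum_h\lambda_{i,h}x^{-h}$. In this representation
\[
\sqrt n\sum_{i,h}\lambda_{i,h}\,c^{(n)}_{k_i+h}
=\sqrt n\sum_i\sum_{b\in\cA}[x^{(k_i-bn)+bT_n}]\,f_bg_iP_n .
\]
The pairs $(b,u_i-b)$ form an admissible system, because the $u_i$ are distinct, are not integers, and satisfy $u_i+u_j\ne D$.

Under \eqref{eq_window} we apply Proposition~\ref{prop_poisson}. As $\Pb(T=1)=0<\Pb(T<1)$, we may condition on $T_n<n$. By \eqref{eq_nu}, the limit is conditionally normal with variance
\[
\sum_iM(g_i)\sum_{b\in\cA}p_b\,\rho_*(u_i-b+bT)=\sum_i\rho(u_i)\int|g_i(e(t))|^2\,\mu(\mathrm dt).
\]
This is the conditional variance of $\sum_{i,h}\lambda_{i,h}\sqrt{\rho(u_i)}\,\mathcal G_i(h)$. Part (1) follows from the Cram\'er--Wold theorem.

For part (2), we apply the last statement of Proposition~\ref{prop_poisson} to each pair $(b,u-b)$ on its own.
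\end{proof}

\section{The characteristic polynomial}\label{sec_Z}

It remains to treat the indices near $n/2$ and the indices $k=o(n)$, which Theorem~\ref{thm_main} excludes.

\begin{proof}[Proof of Theorem~\ref{thm_Z}]
Let $f(x)=(1-x)/\sqrt2$, so that $c_k^{(n)}=2^{-K_n/2}\xi_k^{(n)}$. We have $q(t)=1-\cos2\pi t$ and
\[
H(f)=\log2,\qquad I(f)=1-\log2,\qquad R(f)=-\infty .
\]
So \eqref{eq_R} holds, and \eqref{eq_window} is \eqref{eq_window_Z}. If $k/n\to u\in(0,1/2)$, all claims follow from Theorem~\ref{thm_main}.

Let $k/n\to1/2$ and $d=n-2k$. The polynomial $P_n$ satisfies $[x^y]P_n=\kappa_n[x^{T_n-y}]P_n$. In the representation of Lemma~\ref{lem_closing} we therefore have
\[
c_k^{(n)}=\frac{[x^k]P_n-[x^{k-n+T_n}]P_n}{\sqrt2}=[x^k]\,\frac{1-\kappa_nx^{-d}}{\sqrt2}\,P_n .
\]
Apply Proposition~\ref{prop_poisson} to the single pair $(0,1/2)$, once for each of the filters $(1\pm x^{-d})/\sqrt2$. Then restrict to the events $\{T_n<n,\ \kappa_n=\mp1\}$. The mass of the filter is $\int(1\pm\cos2\pi dt)\,\mu(\mathrm dt)$ if $d$ is fixed, and it is $M$ if $d\to\infty$. Since $\nu_*$ is symmetric about $T/2$, formula \eqref{eq_nu} gives $\rho(1/2)=\rho_*(1/2)$. This proves (2) and the rest of (1).

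Let $k=o(n)$. The total variation distance between $(C_1,\dots,C_k)$ and $(Y_1,\dots,Y_k)$ then tends to $0$, by Arratia, Barbour and Tavar\'e \cite{ABT92}. The coefficient $\xi_k^{(n)}$ depends only on $C_1,\dots,C_k$. We may thus replace $2^{-K_{n,k}/2}\xi_k^{(n)}$ by $[x^k]P_k$. Proposition~\ref{prop_poisson}, with $k$ in place of $n$ and the single pair $(0,1)$, gives (3).

The limits are not almost surely zero, by Lemmas~\ref{lem_bernoulli} and~\ref{lem_chaos}. If \eqref{eq_window_Z} fails, the same reductions and the last statement of Proposition~\ref{prop_poisson} give convergence to $0$.
\end{proof}

\end{document}
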